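# How Many Trees Does It Take to Extract $K$ Rules? Approximation and Statistical Perspectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rule extraction grows an ensemble of $T$ trees and keeps $K$ of its nodes. The known risk bound compares the extracted model with the best $K$ rules in the ensemble, but does not say how good those rules are or how their quality depends on $T$. We determine this dependence, up to logarithms, for functions of $p$ features with bounded mixed derivatives. The smallest error that any $T$ trees can deliver is $K^{-1/\beta}$, where $\beta$ is the value of a covering problem on the simplex. With two interacting features it is $K^{-T/(T+1)}$. The lower bound holds however the trees are grown. For a Mondrian forest the error is $K^{-1/p}\min(K,T)^{-(p-1)/p}$, and the best prediction error of the extracted model is $\max\{(nT^{p-1})^{-2/(p+2)},n^{-2/3}\}$. Reaching the rate $n^{-2/3}$ therefore takes about $n^{1/3}$ Mondrian trees, whereas polylogarithmically many well-chosen trees suffice.

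## 1 Introduction

A tree ensemble can often be replaced by a short weighted list of its decision rules with little loss of accuracy. Liu, Mazumder and Radchenko (2025), henceforth LMR, choose this list by least squares among all nodes of the ensemble, internal nodes included. They prove that the result predicts about as well as an oracle that picks the best $K$ rules from the same trees. The remainder term in their bound does not involve the number of trees $T$. Any benefit of a larger ensemble must therefore come from the error of the oracle, which they do not analyze.

Take, for example, the task of approximating $f(x)=x_1x_2$ on the unit square to accuracy $\varepsilon$. One tree needs about $\varepsilon^{-2}$ rules. Now let $x_i'$ and $x_i''$ be the roundings of $x_i$ to nested grids of widths about $\sqrt\varepsilon$ and $\varepsilon$. Then
$$x_1x_2=x_1''x_2'+x_1'(x_2''-x_2')+O(\varepsilon),$$
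and each of the two terms is a tree with about $\varepsilon^{-3/2}$ leaves. Adding a second tree has made the explanation polynomially *shorter*.

**Motivation:** How far does this go? If only $K$ rules will be kept, what does each additional tree buy, and does the answer depend on how the trees are grown?

We answer these questions for smooth regression functions in fixed dimension. Our contributions are as follows.

- We find the best error that $K$ rules from $T$ trees can achieve, up to logarithms and uniformly in $K$ and $T$. The lower bound covers every ensemble, including boosted ones (§2).
- We show that for interactions of order $s\ge2$, on the order of $(\log K/\log\log K)^{s-1}$ trees are necessary and sufficient for error $K^{-1}$ up to logarithms (§2.2).
- We find the corresponding trade-off for Mondrian forests, which need about $K$ trees to reach the same error (§3).
- We derive matching upper and lower bounds on the prediction error of the LMR estimator, for both the optimal ensemble and the Mondrian forest (§4).
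- We show that in an idealized greedy random forest, no number of trees brings the error below order $K^{-1/\mathtt{mtry}}$ (§5).

### 1.1 Preliminaries and Related Work

We first fix terminology and then describe the closest results.

**Trees, Rules, and Ensembles:** A tree is a finite or infinite recursive binary partition of $[0,1]^p$ by axis-parallel cuts, where $p\ge2$. Its nodes are boxes, and a *rule* is the indicator of a node. For an ensemble of $T$ trees, let $\mathcal R(K)$ be the set of linear combinations of at most $K$ rules. Let $\mathcal C(K)\subseteq\mathcal R(K)$ contain the *valid* combinations, in which no selected node is an ancestor of another. This is the class that LMR use under rule-weighting. They multiply each indicator by a node mean, which does not change the class when that mean is nonzero.

**One Tree, or Arbitrarily Many:** Rule extraction goes back to Friedman and Popescu (2008) and Meinshausen (2010). The two extremes in $T$ are well understood. Tan, Agarwal and Yu (2022) show that a single tree suffers the curse of dimensionality even on additive functions, and Tan et al. (2025) avoid it with one tree per additive component. With unlimited trees, least squares attains $n^{-2/3}$ up to logarithms under bounded Hardy–Krause variation (Fang, Guntuboyina and Sen 2021; Ki and Guntuboyina 2026).

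Summing anisotropic grids is the idea behind sparse grids and the combination technique (Smolyak 1963; Griebel, Schneider and Zenger 1992). Davydov and Rabarison (2014) gain approximation order by overlaying a few partitions with linear pieces.

**Random Trees:** Mourtada, Gaïffas and Scornet (2020) analyze averaged Mondrian trees, and Balog et al. (2016) fit their leaves jointly. The preprint *Refit or Average?* (arXiv:2612.48316) compares joint and separate fits on the same random trees. Closest to §4, McCartan and Huang (2026) show that $n^{1/3}$ trees drawn from a BART prior, up to logarithms, suffice for the minimax rate under mixed smoothness.

**Our Approach:** We constrain the numbers of trees and rules together, and prove matching bounds over their whole range. The upper bound in Theorem 1 is a coarsened combination technique. The new point is that no adaptive choice of trees, nodes and weights improves on it. For Mondrian trees we obtain the rate at every $T$, which shows that about $n^{1/3}$ trees are necessary as well as sufficient. We know of no earlier result that gives either trade-off.

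## 2 Arbitrary Ensembles

This section identifies the smallest oracle error available with $T$ trees.

**Notation:** For $S\subseteq\{1,\dots,p\}$ write $\partial_S=\prod_{i\in S}\partial_i$. For $1\le s\le p$, let $\mathcal W_s$ be the class of functions $f$ on $[0,1]^p$ such that every $\partial_Sf$, including $f$ itself, is continuous and bounded by one in absolute value, and $\partial_Sf\equiv0$ for $|S|>s$. Thus $s$ is the interaction order. We call $f\in\mathcal W_s$ *nondegenerate* if there is a point at which $\partial_Sf\ne0$ for all $S$ with $|S|=s$.

For a nonnegative vector, $|\mathbf u|$ is the sum of its entries, and inequalities between vectors are coordinatewise. The positive constants $c$ and $C$ may change from line to line. They depend only on $p$ and $f$, and on $\delta$ and $\sigma$ where these appear. They never depend on $K$, $T$, $n$ or the trees.

### 2.1 Formulation

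Let
$$\Delta_s=\{\mathbf u\in[0,\infty)^p:\ |\mathbf u|\le1,\ \mathbf u\text{ has at most }s\text{ nonzero entries}\}.$$
Define $\beta_s(T)$ as the value of the problem
$$\min_{\mathbf b_1,\dots,\mathbf b_T\ge0}\ \max_{t}|\mathbf b_t|\qquad\text{s.t. every }\mathbf u\in\Delta_s\text{ satisfies }\mathbf u\le\mathbf b_t\text{ for some }t.\tag{1}$$
The minimum is attained by compactness, and $1\le\beta_s(T)\le p$.

A point $\mathbf u$ stands for a detail of $f$ with side lengths $\varepsilon^{u_i}$. Such a detail has amplitude about $\varepsilon^{|\mathbf u|}$, so accuracy $\varepsilon$ requires capturing all of $\Delta_s$. The vector $\mathbf b_t$ stands for the resolution of tree $t$, which costs $\varepsilon^{-|\mathbf b_t|}$ rules. The following theorem shows that this accounting gives the correct exponent.

**Theorem 1.** *Let $f\in\mathcal W_s$, $T\ge1$ and $\beta=\beta_s(T)$.*

*(a) There is an ensemble of $T$ trees, depending only on $(p,s,T)$, such that for every $K\ge1$ some $g\in\mathcal C(K)$ satisfies*
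$$\|f-g\|_\infty\le C\,K^{-1/\beta}\log^{C}(eK).$$

*(b) Suppose that $f$ is nondegenerate. For every ensemble of $T$ trees, every $K\ge1$ and every $g\in\mathcal R(K)$,*
$$|f-g|\ge c\,K^{-1/\beta}\log^{-C}(eK)\quad\text{on a set of volume at least }c.$$

We call the ensemble in (a) the *grid ensemble*. The results of this section are proved in Appendix A.

**Remark 1.** Part (b) concerns each individual nondegenerate function, and it implies the same lower bound in $L^2$. The trees may be built with full knowledge of $f$, their cell shapes may vary from place to place, and the weights are unrestricted.

**Remark 2.** The upper bound uses valid rule sets, while the lower bound allows all rule sets. On these functions the best ensemble therefore loses at most logarithmic factors to the validity constraint of LMR.

### 2.2 Practical Considerations

The next proposition describes how quickly the exponent improves as trees are added.

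**Proposition 1.**

1. *$\beta_s(1)=p$ and $\beta_1(T)=\lceil p/T\rceil$.*
2. *For $s\ge2$, $\ \beta_s(2)=p-\lfloor p^2/4\rfloor/p$.*
3. *For $s\ge2$, $\ T^{-1/(s-1)}\le\beta_s(T)-1\le C\,T^{-1/(s-1)}$. If $p=s=2$, then $\beta_s(T)=1+1/T$.*
4. *For $1\le k\le s$, $\ p/(kT^{1/k})\le\beta_s(T)\le s\big\lceil p/\lfloor T^{1/s}\rfloor\big\rceil$.*

One can read $\beta$ as the effective dimension of the extraction problem. When features interact, the second tree removes about a quarter of the dimensions. When interactions of all orders are present, part 4 gives $\beta\ge p/(e\lceil\log T\rceil)$ for $2\le T\le e^p$. An exponent bounded independently of $p$ then requires exponentially many trees.

**Corollary 1.** *Let $s\ge2$, let $f\in\mathcal W_s$ be nondegenerate, and let $T=T(K)$ as $K\to\infty$. Ensembles of $T$ trees with $\inf_{g\in\mathcal C(K)}\|f-g\|_{L^2}\le K^{-1}(\log K)^{O(1)}$ exist if and only if*
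$$T=\Omega\big((\log K/\log\log K)^{s-1}\big).$$

## 3 Randomized Ensembles

The trees of the grid ensemble divide the work among themselves. We now ask what happens when the trees are drawn independently.

In a *Mondrian tree* (Roy and Teh 2009), each current cell is cut in direction $i$ at a rate equal to its $i$th side length, at a uniformly distributed position. We let $T$ independent trees grow indefinitely, so that extraction can choose nodes of any depth. Put
$$\eta(K,T)=K^{-1/p}\min(K,T)^{-(p-1)/p}.$$

**Theorem 2.** *Let $f\in\mathcal W_p$, $K,T\ge1$ and $\delta\in(0,1)$.*

*(a) Fix any probability measure $\mu$ on $[0,1]^p$. With probability at least $1-\delta$, some $g\in\mathcal C(K)$ satisfies*
$$\|f-g\|_{L^2(\mu)}\le C\,\eta(K,T)\log^{2p+1}\!\big(e\min(K,T)\big).$$

*(b) If $f$ is not constant, then with probability at least $1-\delta$, every $g\in\mathcal R(K)$ satisfies $|f-g|\ge c\,\eta(K,T)$ on a set of volume at least $c$.*

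The proof is in Appendix B.

**Discussion:** Up to logarithms, accuracy $\varepsilon$ takes $\max\{\varepsilon^{-p}T^{-(p-1)},\varepsilon^{-1}\}$ rules. Growing $T$ trees thus shortens the extracted list by a factor of $T^{p-1}$, until there is about one rule per tree.

The upper bound stops the trees at a common time $\lambda$ and reweights their cells, with squared error about $(T\lambda)^{-2}$. For plain averaging, the term due to finitely many trees in the bound of Mourtada et al. (2020, Theorem 3) has order $T^{-1}\lambda^{-2}$. Reweighted random features are known to beat Monte Carlo rates in other settings (Bach 2017). Our construction corrects the residual repeatedly with fresh trees, an idea taken from sequential Monte Carlo (Halton 1962; Gobet and Maire 2005).

## 4 Statistical Theory

We now turn the approximation results into rates for the LMR estimator. The proofs are in Appendix C.

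**Introduction.** We observe $y_i=f(\mathbf x_i)+\epsilon_i$ for $i=1,\dots,n$, where $\mathbf x_i\in[0,1]^p$ and the errors are independent $N(0,\sigma^2)$ with $\sigma>0$. Let $\widehat f_K$ minimize the residual sum of squares over $\mathcal C(K)$. This is Problem (1) of LMR with rule-weighting, plain indicators and no ridge penalty. The design, the errors and any Mondrian trees are mutually independent.

**Notation.** Write $\|g\|_n^2=n^{-1}\sum_ig(\mathbf x_i)^2$. The number of trees may depend on $n$. We consider two settings.

- *Grid ensemble:* $f\in\mathcal W_s$ and $\rho_n=n^{-2/(2+\beta_s(T))}$.
- *Mondrian forest:* $f\in\mathcal W_p$ and $\rho_n=\max\{(nT^{p-1})^{-2/(p+2)},\,n^{-2/3}\}$.

**Results.** The next theorem shows that $\rho_n$ is the rate of the optimally tuned estimator, up to logarithms.

**Theorem 3.** *For $\delta\in(0,1)$ and $n\ge C$, each of the following holds with probability at least $1-\delta$.*

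*(a) In either setting and for any fixed design, the budget $K=\lceil n\rho_n\rceil$ gives*
$$\|\widehat f_K-f\|_n^2\le\rho_n\log^Cn.$$

*(b) Let the design be i.i.d. uniform. Let $f$ be nondegenerate in the grid setting and nonconstant in the Mondrian setting. Then*
$$\min_{K\ge1}\|\widehat f_K-f\|_n^2\ge\rho_n\log^{-C}n.$$

*(c) Let the design be i.i.d. uniform and let $f\in\mathcal W_s$ be nondegenerate. Simultaneously for all ensembles of $T$ trees, all $K\le n/\log^2n$ and all $g\in\mathcal R(K)$,*
$$\|g-f\|_n^2\ge K^{-2/\beta_s(T)}\log^{-C}n.$$

**Remark 3.** The rate $n^{-2/3}$ is minimax already for Lipschitz functions of one feature (Stone 1982). Up to logarithms, a Mondrian forest reaches it exactly when $T\ge n^{1/3}(\log n)^{-O(1)}$. For $s\ge2$, the grid ensemble reaches it with $(\log n/\log\log n)^{s-1}$ trees.

**Remark 4.** Part (b) covers every data-driven choice of $K$. Part (c) covers ensembles grown on the same data, such as boosted ones, and every method of extracting rules from them.

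## 5 Case Study: A Greedy Random Forest

We close with an ensemble in which the benefit of more trees runs out early. Let $f(x)=p^{-1}\sum_ix_i$ with uniformly distributed features. At each node, draw $q=\mathtt{mtry}$ distinct features at random and make the best CART split among them (Breiman 2001), computed at the population level. The trees grow indefinitely.

**Proposition 2.** *For every $T$ and every realization of this forest, each $g\in\mathcal R(K)$ satisfies $\|f-g\|_{L^2}\ge cK^{-1/q}$. Conversely, for each $K$, with probability tending to one as $T\to\infty$, some $g\in\mathcal C(K)$ satisfies $\|f-g\|_\infty\le CK^{-1/q}$.*

The proof is in Appendix D. On this function, $p$ well-chosen trees or $K$ Mondrian trees give error about $K^{-1}$. The greedy forest with $q\ge2$ cannot do so, because it never refines one feature far beyond all the others.

**Scope:** Our results are for fixed $p$, and the logarithmic exponents are not optimized. We have closed forms for $\beta_s(T)$ only in the cases listed in Proposition 1. Boosting is subject to Theorem 1(b), but we do not show that it attains that bound.

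## Appendix A. Proofs of the Results in Section 2

We use the following lemma, which is proved in §A.3.

**Lemma 1.** *A linear combination of $k\ge1$ rules from one tree is constant on the cells of a partition of the cube into at most $6pk$ boxes.*

### A.1 Proof of Theorem 1

**Part (a).** Let $\mathbf b_1,\dots,\mathbf b_T$ solve (1). By increasing entries, assume that $|\mathbf b_t|=\beta$ for all $t$. For $\mathbf j\in\mathbb N_0^p$, *grid $\mathbf j$* is the dyadic partition with side lengths $2^{-j_i}$. The grids $\lfloor J\mathbf b_t\rfloor$ for $J=0,1,2,\dots$ are nested. Successive halving therefore produces one tree in which each of them is a valid set of nodes. This is tree $t$.

Let $P_{i,j}$ be the operator that replaces $x_i$ by the midpoint of its dyadic interval of length $2^{-j}$. Put $P_{i,-1}=0$ and $D_{\mathbf j}=\prod_i(P_{i,j_i}-P_{i,j_i-1})$. The function $D_{\mathbf j}f$ is constant on the cells of grid $\mathbf j$. Its value is a mixed difference of $f$ in the coordinates $\operatorname{supp}\mathbf j$, with steps at most $2^{-j_i}$. Hence $\|D_{\mathbf j}f\|_\infty\le2^{-|\mathbf j|}$, and $D_{\mathbf j}f=0$ if $|\operatorname{supp}\mathbf j|>s$.

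By telescoping, $f=\sum_{\mathbf j}D_{\mathbf j}f$. Thus $g=\sum_{|\mathbf j|\le J}D_{\mathbf j}f$ satisfies
$$\|f-g\|_\infty\le C(J+1)^{p-1}2^{-J}.$$
Every nonzero term of $g$ has $\mathbf j\in J\Delta_s$, so $\mathbf j\le\lfloor J\mathbf b_t\rfloor$ for some $t$. Assign the term to that tree. At most $(J+1)^p$ trees are used, each with at most $2^{\beta J}$ cells.

Take the largest $J\ge0$ with $(J+1)^p2^{\beta J}\le K$. Then $g\in\mathcal C(K)$, $J\le\log_2K$, and $2^{-J}\le2(J+2)^pK^{-1/\beta}$. This proves (a).

**Part (b).** We will find a fairly large box over whose vertices the alternating sum of $g$ vanishes.

Restrict to a small subcube and rescale it to $[0,1]^p$, so that $|\partial_Sf|\ge\kappa>0$ everywhere for all $|S|=s$. Discard unused trees. By Lemma 1, $g=\sum_tg_t$, where $g_t$ is constant on the cells of a box partition $\Pi_t$ and $\sum_t|\Pi_t|\le6pK$. Put $L=\log(eK)$. Suppose that $|f-g|<\tau$ on a set of volume at least $1/2$. It suffices to show that $\tau\ge cK^{-1/\beta}L^{-C}$.

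*Step 1: most points are far from the corners of their cells.* Let $d_{t,i}(x)$ be the distance from $x_i$ to the nearer endpoint of the $i$th side of the cell of $\Pi_t$ containing $x$. For $0<v<1$,
$$\operatorname{vol}\Big\{z\in[0,1]^p:\prod_iz_i\le v\Big\}=v\sum_{k<p}\frac{\log^k(1/v)}{k!}\le v\log^{p-1}(e/v).$$
Apply this at each of the $2^p$ corners of each cell, with $v=c/(KL^{p-1})$ and $c$ small. Outside a set of volume at most $1/4$, we obtain
$$\prod_id_{t,i}(x)>v\quad\text{for all }t.\tag{2}$$

*Step 2: some scale is missed by every tree.* Put $J=\beta^{-1}\log_2(1/v)$, so that $J\le CL$. For $x$ satisfying (2), define $b_{t,i}=J^{-1}\log_2(1/d_{t,i}(x))>0$. Then $|\mathbf b_t|<\beta$ for all $t$, so these vectors violate the constraint in (1). Hence there is $\mathbf u\in\Delta_s$ such that each $t$ has an index $i$ with $u_i>b_{t,i}$.

The vector $\mathbf j=\lceil J\mathbf u\rceil$ has at most $s$ nonzero entries, satisfies $|\mathbf j|\le J+s$, and has the property
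$$\text{for every }t\text{ there is }i\in\operatorname{supp}\mathbf j\text{ with }2^{-j_i}<d_{t,i}(x).\tag{3}$$
There are at most $(J+2)^p$ possible vectors $\mathbf j$. So there are a single $\mathbf j$ and a set $E$ of volume at least $\alpha=\frac14(J+2)^{-p}$ on which both (3) and $|f-g|<\tau$ hold.

*Step 3: a box with all vertices in $E$.* Choose $S\supseteq\operatorname{supp}\mathbf j$ with $|S|=s$. Consider the $s$-dimensional boxes in which the coordinates outside $S$ are frozen and each coordinate $i\in S$ ranges over a dyadic interval of length $2^{-j_i}$. By averaging, $E$ has relative measure at least $\alpha$ in one such box $B$.

Draw $x^0$ and $x^1$ independently and uniformly from $B$. For $\omega\in\{0,1\}^S$, let $x^\omega\in B$ have $i$th coordinate $x_i^{\omega_i}$. Applying Cauchy–Schwarz once in each coordinate, as in the box-counting argument of Erdős (1964), gives
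$$\mathbb P(x^\omega\in E\text{ for all }\omega)\ge\alpha^{2^s}.$$
Let $\theta=\alpha^{2^s}/(4s)$. The probability that $|x_i^0-x_i^1|<\theta2^{-j_i}$ for some $i\in S$ is at most $2s\theta<\alpha^{2^s}$. Hence some such box has all its vertices in $E$ and side lengths at least $\theta2^{-j_i}$.

*Step 4: cancellation.* Fix $t$ and a cell of $\Pi_t$ that contains a vertex. Since the cell is a box, the indices $\omega$ of the vertices in it form a product set $\prod_{i\in S}\Omega_i$. By (3), the cell also contains a neighbor of that vertex, so some $\Omega_i$ equals $\{0,1\}$. The signs $(-1)^{|\omega|}$ therefore sum to zero over the cell.

Summing over cells and trees gives $\sum_\omega(-1)^{|\omega|}g(x^\omega)=0$. Up to sign, the same alternating sum of $f$ is the integral of $\partial_Sf$ over the box, and $\partial_Sf$ has constant sign. Consequently
$$2^s\tau\ge\kappa\,\theta^s2^{-|\mathbf j|}\ge c\,\theta^sv^{1/\beta}\ge cK^{-1/\beta}L^{-C}.\qquad\blacksquare$$

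### A.2 Proofs of Proposition 1 and Corollary 1

*Part 1.* Each unit vector must be dominated by some $\mathbf b_t$. So some $\mathbf b_t$ has at least $\lceil p/T\rceil$ entries that are at least one. For $T=1$, the all-ones vector attains the bound. For $s=1$, the indicators of a balanced partition of the features attain it.

*Part 2.* Let $(\mathbf b,\mathbf b')$ be feasible, with entries truncated at one. Put $A=\{i:b_i=1\}$, $a=|A|$ and $\theta=\min_ib_i$. Unit vectors force $b_k'=1$ for $k\notin A$. Vectors supported on two coordinates force $b_k'\ge1-\theta$ for $k\in A$. Thus $|\mathbf b|\ge a+(p-a)\theta$ and $|\mathbf b'|\ge p-a\theta$. Averaging these with weights $a/p$ and $1-a/p$ gives
$$\max(|\mathbf b|,|\mathbf b'|)\ge p-a(p-a)/p\ge p-\lfloor p^2/4\rfloor/p.$$

For equality, take $|A|=a=\lfloor p/2\rfloor$ and $\theta=1-a/p$. Let $\mathbf b$ equal $1$ on $A$ and $\theta$ elsewhere, and let $\mathbf b'$ equal $1-\theta$ on $A$ and $1$ elsewhere. If $\mathbf u\in\Delta_s$ and $\mathbf u\not\le\mathbf b$, then some entry outside $A$ exceeds $\theta$, so $\mathbf u\le\mathbf b'$.

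*Part 3.* Fix $S$ with $|S|=s$, and consider the simplex of vectors $\mathbf u\ge0$ supported on $S$ with $|\mathbf u|=1$. Its points below $\mathbf b_t$ lie in a reflected copy of the simplex, scaled by at most $\beta-1$. Comparing $(s-1)$-dimensional volumes gives $T(\beta-1)^{s-1}\ge1$.

Conversely, on each $S$ with $|S|=s$ take the vectors
$$\Big(\frac{k_1+1}m,\dots,\frac{k_{s-1}+1}m,\ 1-\sum_i\frac{k_i}m\Big),\qquad k_i\in\{0,\dots,m-1\},\quad\sum_ik_i\le m.$$
Choosing $k_i=\min(\lfloor mu_i\rfloor,m-1)$ shows that they dominate all of $\Delta_s$. Hence $\beta\le1+(s-1)/m$ whenever $\binom psm^{s-1}\le T$. Together with $\beta\le p$, this gives the upper bound. For $p=s=2$, take $m=T$.

*Part 4.* Each $\mathbf b_t$ has at most $\beta k$ entries that are at least $1/k$. It therefore dominates at most a fraction $(\beta k/p)^k$ of the vectors $\mathbf 1_S/k$ with $|S|=k$. This gives $T(\beta k/p)^k\ge1$. For the upper bound, split the features into $\lfloor T^{1/s}\rfloor$ balanced groups, and use the indicator of the union of each $s$-tuple of groups. ∎

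For Corollary 1, note that $K^{-1/\beta}=K^{-1}K^{(\beta-1)/\beta}$. By Theorem 1, the stated error is attainable exactly when $(\beta-1)\log K=O(\log\log K)$. Part 3 converts this into the condition on $T$. ∎

### A.3 Proof of Lemma 1

Start at the root, and let $B$ be the lowest common ancestor of the selected nodes. The part of the current region outside $B$ is a union of at most $2p$ disjoint boxes, which become cells. If $B$ is the only selected node, make it a cell and stop. Otherwise split $B$ into its two children. A child containing no selected node becomes a cell, and we recurse in each child that contains one.

Each step disposes of a selected node or separates the selected nodes into two nonempty groups. By induction there are at most $2k-1$ steps, and each creates at most $2p+1$ cells. Every cell is either inside or disjoint from each selected node. ∎

## Appendix B. Proof of Theorem 2

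We use three known facts (Roy and Teh 2009; Mourtada et al. 2020, Fact 2 and Propositions 1 and 2).

- **(M1)** A Mondrian partition restricted to a sub-box is a Mondrian partition of that sub-box. The process therefore extends to $\mathbb R^p$.
- **(M2)** At time $\lambda$, the cell containing $x$ is distributed as $\prod_i[x_i-E_i/\lambda,\,x_i+E_i'/\lambda]$ intersected with the domain, where the $E_i$ and $E_i'$ are independent standard exponentials.
- **(M3)** At time $\lambda$, the expected number of cells in $[0,1]^p$ is $(1+\lambda)^p$.

Write $\|Z\|_2=(\mathbb EZ^2)^{1/2}$. Call a random smooth function $h$ on $\mathbb R^p$ *admissible* if $\sup_x\|\partial_Sh(x)\|_2<\infty$ for every $S$, and put
$$|h|_*=\max_{S\ne\emptyset}\ \sup_x\|\partial_Sh(x)\|_2.$$
Given a Mondrian partition of $\mathbb R^p$ at time one, let $a(x)$ be the lower corner of the cell containing $x$. Define
$$Qh(x)=\Big(\prod_i(1+\partial_i)h\Big)\big(a(x)\big).$$
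This function is constant on cells. The following two lemmas are proved in §B.3.

**Lemma 2.** *Let $h$ be admissible and independent of the partition, and let $\mathbf j\in\mathbb N_0^p$. Let $\nu=\bigotimes_i\nu_i$, where $\nu_i$ is a signed measure on $[-2^{1-j_i},2^{1-j_i}]$ with total variation at most one, and with total mass zero if $j_i\ge1$. For every $x$, the variable $Z=\nu*(Qh-h)(x)$ satisfies*
$$\mathbb E[Z\mid h]=0,\qquad\|Z\|_2\le C(1+|\mathbf j|)\,2^{-|\mathbf j|/2}|h|_*.$$

**Lemma 3.** *Let $f\in\mathcal W_p$ with $\partial_1f\not\equiv0$. Let $g$ be a finite combination of box indicators, and let $N(z)$ count the discontinuities of $g(\cdot,z)$ in $(0,1)$, for $z\in[0,1]^{p-1}$. If $\int N(z)\,dz\le M$ with $M\ge1$, then $|f-g|\ge c/M$ on a set of volume at least $c$.*

### B.1 Upper Bound

We first show that for every $\lambda\ge1$ there is a random combination $g$ of the cells of the $T$ trees at time $\lambda$ such that
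$$\sup_{x\in[0,1]^p}\|f(x)-g(x)\|_2\le\frac{C\log^{2p+1}(eT)}{T\lambda}.\tag{4}$$

*Reduction to $\mathbb R^p$.* Extend $f$ by clamping each coordinate to $[0,1]$, and mollify at scale $1/(T\lambda)$. Both operations keep every mixed difference bounded by the product of its steps. The resulting smooth function $F$ therefore has $|\partial_SF|\le1$, and $|F-f|\le p/(T\lambda)$ on the cube.

Now dilate space by $\lambda$. The partitions become restrictions of independent Mondrian partitions of $\mathbb R^p$ at time one. The target becomes $h_0(x)=F(x/\lambda)$, for which $|h_0|_*\le1/\lambda$.

If $T$ is bounded by a constant, use $Qh_0$ from one tree and apply Lemma 2 with $\mathbf j=0$ and a point mass $\nu$. Otherwise form $R=\lceil\log_2T\rceil$ disjoint batches of $m=\lfloor T/R\rfloor$ trees. Let $\bar Q_k$ be the average of the operators $Q$ over batch $k$, for $0\le k<R$.

*Splitting the residual.* Fix a smooth probability density $\phi$ supported on $[-1,1]$, and put $\phi_j=2^j\phi(2^j\cdot)$. For an integer $J\ge0$ chosen below, define
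$$\psi_0=\phi_0,\qquad\psi_j=\phi_j-\phi_{j-1}\quad(1\le j\le J),\qquad\psi_{J+1}=\delta_0-\phi_J,$$
where $\delta_0$ is the point mass at zero. The measures $\Psi_{\mathbf j}=\bigotimes_i\psi_{j_i}$, for $\mathbf j\in\{0,\dots,J+1\}^p$, sum to the point mass at the origin. Set recursively
$$e_k=h_k-\bar Q_kh_k,\qquad h_{k+1}=\sum_{|\mathbf j|\le J}\Psi_{\mathbf j}*e_k,\qquad r_k=\sum_{|\mathbf j|>J}\Psi_{\mathbf j}*e_k.$$
Each $h_k$ is smooth and independent of batch $k$. Given $h_k$, the $m$ trees of that batch contribute independent centered terms, so averaging divides the bound of Lemma 2 by $\sqrt m$.

Each $\Psi_{\mathbf j}$ is at most $2^p$ times a measure of the type in Lemma 2. For $|\mathbf j|\le J$, each $\partial_S\Psi_{\mathbf j}$ is at most $C2^{|\mathbf j|}$ times such a measure. At most $(l+1)^{p-1}$ indices have $|\mathbf j|=l$. Summing over $\mathbf j$ gives a constant $C_1\ge1$ such that, for all $x$ and all $S$, including $S=\emptyset$,
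$$\|\partial_Sh_{k+1}(x)\|_2\le\frac{C_1(J+1)^p2^{J/2}}{\sqrt m}|h_k|_*,\qquad\|r_k(x)\|_2\le\frac{C_1(J+1)^p2^{-J/2}}{\sqrt m}|h_k|_*.\tag{5}$$
In particular, every $h_k$ is admissible by induction.

*Contraction.* Take the largest $J$ with $C_1(J+1)^p2^{J/2}\le\sqrt m/2$. It exists once $T$ exceeds a constant. The first bound in (5) gives $|h_k|_*\le2^{-k}/\lambda$ and $\|h_R(x)\|_2\le1/(T\lambda)$. By maximality, $2^{-J/2}\le C(J+2)^p/\sqrt m$, so the second bound gives
$$\|r_k(x)\|_2\le C\,2^{-k}\log^{2p}(eT)/(m\lambda).$$
The identity
$$h_0-\sum_{k<R}\bar Q_kh_k=h_R+\sum_{k<R}r_k$$
now yields (4).

*Meeting the budget.* Use only $T'=\min(T,\lfloor\delta K/2^{p+1}\rfloor)$ trees. If $T'=0$, then $K\le C$ and $g=0$ suffices. Otherwise put $\lambda=\frac12(\delta K/(2T'))^{1/p}\ge1$. By (M3), the expected total number of cells is at most $\delta K/2$. Also $1/(T'\lambda)\le C\eta(K,T)$. Apply Markov's inequality to the number of cells and, using (4), to $\|f-g\|_{L^2(\mu)}^2$. Cells at a common time form a valid rule set, so part (a) follows. ∎

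### B.2 Lower Bound

By symmetry, assume that $\partial_1f\not\equiv0$. Every $g\in\mathcal R(K)$ has $N\le2K$, so Lemma 3 settles the case $T\ge K$. Assume now that $T<K$.

The *cross-section* of a node is the product of its side lengths in directions $2,\dots,p$. Call a node *wide* if its cross-section exceeds $w=(T/K)^{(p-1)/p}$. Selected nodes that are not wide contribute at most $2Kw$ to $\int N$.

A discontinuity contributed by a wide node lies on a direction-1 cut of one of its ancestors, which is also wide. Let $Y(z)$ count the direction-1 cuts of wide nodes, in the whole forest, that meet the line $[0,1]\times\{z\}$. Then, simultaneously for all $g\in\mathcal R(K)$,
$$\int N\le2Kw+\int Y.$$

In one tree at time $\lambda$, such cuts occur at rate $\int_0^1\mathbf 1\{\text{the cell of }(x_1,z)\text{ is wide}\}\,dx_1$. By (M2), the cross-section of that cell is stochastically at most $\lambda^{-(p-1)}\prod_{i=2}^pG_i$, where $G_i=E_i+E_i'$. Therefore
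$$\mathbb EY(z)\le T\int_0^\infty\mathbb P\Big(\prod_{i\ge2}G_i>w\lambda^{p-1}\Big)d\lambda=Tw^{-\frac1{p-1}}\,\mathbb E\Big(\prod_{i\ge2}G_i\Big)^{\frac1{p-1}}\le2Tw^{-\frac1{p-1}},$$
where the last step is the arithmetic–geometric mean inequality.

Both $Kw$ and $Tw^{-1/(p-1)}$ equal $1/\eta(K,T)$. Markov's inequality for $\int Y$ and Lemma 3 complete the proof. ∎

### B.3 Proofs of Lemmas 2 and 3

**Lemma 2.** *Mean.* By (M2), for each $y$,
$$\mathbb E[Qh(y)\mid h]=(-1)^p\int_{[0,\infty)^p}\partial_{u_1}\cdots\partial_{u_p}\big[e^{-|u|}h(y-u)\big]\,du=h(y).$$
There is no contribution from infinity. Indeed, admissibility makes every mixed derivative of the bracket integrable almost surely, so one may insert a smooth cutoff and remove it by dominated convergence. Integrating against $\nu$ gives $\mathbb E[Z\mid h]=0$.

*A rare event.* Let $U=\operatorname{supp}\mathbf j$, and let $W$ be the box centered at $x$ with side lengths $\ell_i=2^{2-j_i}\le4$. Let $A$ be the event that the partition of $W$ has a cut in every direction $i\in U$. If $U=\emptyset$, this is the sure event. We claim that
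$$\mathbb P(A)\le C2^{-|\mathbf j|}.\tag{6}$$

By (M1), the partition of $W$ can be generated by thinning a Yule process in which each individual gives birth at rate $4p$. Each birth independently receives label $i$ with probability $\ell_i/(4p)$, and otherwise no label. Cells are carried by distinct individuals. A birth with label $i$ cuts the parent's cell, if it has one, in direction $i$ with probability equal to its $i$th side length divided by $\ell_i$. The two pieces then pass to the parent and the child.

The number $H$ of births by time one is geometric, with a law depending only on $p$, and is independent of the labels. The event $A$ requires every label in $U$ to occur. So $\mathbb P(A)\le\mathbb E[H^{|U|}]\prod_{i\in U}\ell_i/(4p)$, which proves (6).

*Off the event.* On $A^c$ there is some $i\in U$ such that $Qh$ does not depend on the $i$th coordinate within $W$. Since $\nu_i$ has mass zero, $Z=-\nu*h(x)$. All $\nu_i$ with $i\in U$ have mass zero, so in $\nu*h(x)$ we may replace $h$ by its mixed difference in the coordinates $U$, anchored at $x$. That difference is an integral of $\partial_Uh$ over a box of volume at most $2^{p-|\mathbf j|}$. Hence $\|Z\mathbf 1_{A^c}\|_2\le2^{p-|\mathbf j|}|h|_*$.

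*On the event.* We have
$$Qh(y)-h(y)=h(a(y))-h(y)+\sum_{S\ne\emptyset}\partial_Sh(a(y)).$$
Condition on the partition and use Minkowski's inequality. The conditional $L^2$ norm of $Z$ is at most $V|h|_*$, where
$$V=\int\big(2^p+\|(x-u)-a(x-u)\|_{\ell^1}\big)\,d|\nu|(u).$$
By (M2), $(\mathbb EV^{r})^{1/r}\le Cr$ for all $r\ge1$. Hölder's inequality with $r=1+|\mathbf j|$, together with (6), gives
$$\mathbb E[V^2\mathbf 1_A]\le(\mathbb EV^{2r})^{1/r}\,\mathbb P(A)^{1-1/r}\le C(1+|\mathbf j|)^22^{-|\mathbf j|}.\qquad\blacksquare$$

**Lemma 3.** Choose a subcube of side $\ell$ on which $|\partial_1f|\ge\kappa>0$. By Markov's inequality, at least half of the direction-1 lines through it have $N\le M'=2M\ell^{1-p}$. On such a line, $g$ is constant on each of at most $M'+1$ intervals. Within the subcube, each interval meets $\{|f-g|<\tau\}$ in length at most $2\tau/\kappa$. For $\tau=\kappa\ell/(4(M'+1))$, these lengths total at most $\ell/2$. So $|f-g|\ge\tau$ on a set of volume at least $\ell^p/4$. ∎

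## Appendix C. Proof of Theorem 3

In this appendix, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean and are applied to values at the design points. Let $\eta(K)$ denote $K^{-1/\beta}$ or $\eta(K,T)$, according to the setting. In both cases $\eta(K)$ is nonincreasing and $K\eta(K)$ is nondecreasing. The number $K_0=n\rho_n$ satisfies $\eta(K_0)^2=\rho_n$ and lies between $n^{1/3}$ and $n^{p/(p+2)}$.

**Noise bound.** We follow the argument of Lemma 1 in LMR. Boxes have at most $(n+1)^{2p}$ distinct restrictions to the design. If $g$ combines at most $K$ boxes, then $g-f$ lies in one of at most $(n+1)^{2pK}$ subspaces of dimension at most $K+1$. More than $n$ boxes are never needed to represent $g$ on the design. A chi-square tail bound and a union bound show that, with probability at least $1-1/n$, for all $K$ and all such $g$,
$$|\langle\epsilon,g-f\rangle|\le C\sqrt{\min(K,n)\log n}\;\|g-f\|.\tag{7}$$

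**Part (a).** Apply Theorem 1(a), or Theorem 2(a) with $\mu$ the empirical measure of the design. With probability at least $1-\delta/3$ we obtain $g_0\in\mathcal C(\lceil K_0\rceil)$, independent of the noise, with
$$\|g_0-f\|^2\le K_0\log^Cn.\tag{8}$$
For $K=\lceil K_0\rceil$, optimality of $\widehat f_K$ gives
$$\|\widehat f_K-f\|^2\le\|g_0-f\|^2+2\langle\epsilon,\widehat f_K-f\rangle-2\langle\epsilon,g_0-f\rangle.$$
By (7), $\|\widehat f_K-f\|^2\le C(\|g_0-f\|^2+K\log n)$. Dividing by $n$ proves (a).

**Part (c).** Consider the sets $\{|f-g|\ge\tau\}$, where $\tau>0$ and $g$ combines at most $\bar K=\lfloor n/\log^2n\rfloor$ arbitrary boxes. On $2n$ points, there are at most $(2n+1)^{2p\bar K}$ choices for the restrictions of the boxes. For each choice, membership is determined by the signs of $4n$ affine functions of the weights and $\tau$, which form at most $(Cn)^{\bar K+1}$ patterns. The class thus has at most $n^{C\bar K}$ traces on $2n$ points.

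By the inequality of Vapnik and Chervonenkis (1971), the probability that the empirical measure of some set in the class differs from its volume by more than a fixed $\gamma>0$ is at most $4n^{C\bar K}e^{-n\gamma^2/8}$ for large $n$. This tends to zero. Hence the sets of volume at least $c$ in Theorems 1(b) and 2(b) contain at least $cn/2$ design points, simultaneously for all $K\le\bar K$ and all ensembles. This proves (c).

**Part (b), small budgets.** Put $K_1=\lceil K_0\log^{A}n\rceil$, where the constant $A\ge1$ exceeds the exponent in (8). For large $n$ we have $K_1\le\bar K$. Apply Theorem 1(b), or Theorem 2(b) with failure probability $\delta/3$, at budget $K_1$. Transfer the bound to the design as in part (c). For all $K\le K_1$,
$$\|\widehat f_K-f\|_n\ge\eta(K_1)\log^{-C}n\ge\frac{K_0}{K_1}\,\eta(K_0)\log^{-C}n,$$
which is the required bound.

**Part (b), large budgets.** Let $K>K_1$ and $k=\min(n,\lfloor K/2\rfloor)$. We show that least squares overfits.

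By construction, $g_0$ is a sum of functions that are constant on full partitions of some of the trees, with at most $\lceil K_0\rceil$ cells in total. Almost surely, each tree eventually separates the design points. Refine one of these partitions, one split at a time, until exactly $k$ of its cells contain design points, and drop its empty cells.

This gives a valid set of at most $k+\lceil K_0\rceil\le K$ rules, chosen independently of the noise. Its span on the design contains $g_0$ and has dimension at least $k$. If $P$ is the orthogonal projection onto this span, then
$$\|y-\widehat f_K\|^2\le\|y-g_0-P\epsilon\|^2=\|\epsilon\|^2-\|P\epsilon\|^2+2\langle f-g_0,(I-P)\epsilon\rangle+\|f-g_0\|^2.$$

By (8), $\|f-g_0\|^2=o(k)$. Chi-square and Gaussian tail bounds therefore show that the right side is at most $\|\epsilon\|^2-\sigma^2k/2$, except with probability $2e^{-ck}$. The span depends on $K$ only through $k$, and these probabilities sum to $o(1)$ over $k\ge\lfloor K_1/2\rfloor$.

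The left side is at least $\|\epsilon\|^2-2\langle\epsilon,\widehat f_K-f\rangle$. Combining the two estimates with (7) gives
$$\sigma^2k/4\le C\sqrt{k\log n}\;\|\widehat f_K-f\|.$$
Hence $\|\widehat f_K-f\|_n^2\ge ck/(n\log n)\ge c\rho_n/\log n$ for all $K>K_1$. ∎

## Appendix D. Proof of Proposition 2

Cutting a side of length $\ell$ at fraction $\alpha$ reduces the variance of $f$ within the node by $\alpha(1-\alpha)\ell^2/(4p^2)$. CART therefore halves a longest side among the $q$ sampled features.

When a coordinate is halved for the $(j+1)$st time along a path, the other $q-1$ sampled coordinates have each been halved at least $j$ times. So a node whose first side is shorter than $2^{-j}$ has cross-section at most $2^{-j(q-1)}$. All other nodes have direction-1 discontinuities only at multiples of $2^{-j}$. Every $g\in\mathcal R(K)$ thus satisfies
$$\int N\le2^j+2K2^{-j(q-1)}.$$
Taking $j=\lceil q^{-1}\log_2K\rceil$ and applying Lemma 3 gives the lower bound.

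For the converse we may assume that $K\ge p$. Take the largest $j$ with $p2^{qj}\le K$. For each set $S$ of $q$ features, there is a positive probability that all nodes in the first $qj$ levels of a tree sample $S$. The nodes at depth $qj$ then form the grid of width $2^{-j}$ in the coordinates $S$.

As $T\to\infty$, such a tree exists for every $S$ with probability tending to one. At most $p$ of these trees cover all the features. Their cells approximate each term $x_i/p$ to within $2^{-j}/p$, for a total error of at most $2^{-j}\le CK^{-1/q}$. ∎

## References

Bach, F. (2017), "On the equivalence between kernel quadrature rules and random feature expansions," *Journal of Machine Learning Research*, 18.

Balog, M., Lakshminarayanan, B., Ghahramani, Z., Roy, D. M., and Teh, Y. W. (2016), "The Mondrian kernel," arXiv:1606.05241.

Breiman, L. (2001), "Random forests," *Machine Learning*, 45.

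Davydov, O., and Rabarison, F. (2014), "Approximation by sums of piecewise linear polynomials," *Journal of Approximation Theory*, 185.

Erdős, P. (1964), "On extremal problems of graphs and generalized graphs," *Israel Journal of Mathematics*, 2.

Fang, B., Guntuboyina, A., and Sen, B. (2021), "Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation," *The Annals of Statistics*, 49.

Friedman, J. H., and Popescu, B. E. (2008), "Predictive learning via rule ensembles," *The Annals of Applied Statistics*, 2.

Gobet, E., and Maire, S. (2005), "Sequential control variates for functionals of Markov processes," *SIAM Journal on Numerical Analysis*, 43.

Griebel, M., Schneider, M., and Zenger, C. (1992), "A combination technique for the solution of sparse grid problems," in *Iterative Methods in Linear Algebra*.

Halton, J. H. (1962), "Sequential Monte Carlo," *Proceedings of the Cambridge Philosophical Society*, 58.

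Ki, D., and Guntuboyina, A. (2026), "What functions does XGBoost learn?" arXiv:2601.05444.

Liu, B., Mazumder, R., and Radchenko, P. (2025), "Extracting interpretable models from tree ensembles: Computational and statistical perspectives," arXiv:2506.20114.

McCartan, C., and Huang, M. (2026), "Seeing the forest for the trees: The Gaussian process limit of BART," arXiv:2607.28844.

Meinshausen, N. (2010), "Node harvest," *The Annals of Applied Statistics*, 4.

Mourtada, J., Gaïffas, S., and Scornet, E. (2020), "Minimax optimal rates for Mondrian trees and forests," *The Annals of Statistics*, 48; arXiv:1803.05784.

"Refit or average? Joint and separate ridge fits on the same randomly grown trees," arXiv:2612.48316.

Roy, D. M., and Teh, Y. W. (2009), "The Mondrian process," *Advances in Neural Information Processing Systems*, 21.

Smolyak, S. A. (1963), "Quadrature and interpolation formulas for tensor products of certain classes of functions," *Soviet Mathematics Doklady*, 4.

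Stone, C. J. (1982), "Optimal global rates of convergence for nonparametric regression," *The Annals of Statistics*, 10.

Tan, Y. S., Agarwal, A., and Yu, B. (2022), "A cautionary tale on fitting decision trees to data from additive models: Generalization lower bounds," *AISTATS*.

Tan, Y. S., Singh, C., Nasseri, K., et al. (2025), "Fast interpretable greedy-tree sums," *Proceedings of the National Academy of Sciences*, 122.

Vapnik, V. N., and Chervonenkis, A. Ya. (1971), "On the uniform convergence of relative frequencies of events to their probabilities," *Theory of Probability and Its Applications*, 16.
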